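# A SHORT PROOF OF THE TANGENT CONE FORMULA FOR FEASIBLE REGIONS WITH GEOMETRICALLY DERIVABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Sekiguchi and Takahashi for the tangent cone to $\{x\in A: F(x)\in B\}$, where $A$, $B$ are geometrically derivable, $F$ is locally Lipschitz and proto-differentiable, and the system is metrically regular. The formula and the assertions accompanying it are read off from two inequalities between distance functions, for which metric subregularity suffices. Apart from the upper inclusion, they are proved for directions in which the derivative of $F$ is nonempty, as the original proof tacitly assumes. This is no restriction if the range space is finite dimensional or $F$ is directionally differentiable. An example shows that it cannot be removed for any infinite dimensional Banach range space.

*Mathematics Subject Classification.* 49J52, 49J53, 90C48.

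*Key words and phrases.* tangent cones, geometrical derivability, metric regularity, distance functions.

**1 Introduction** First order optimality conditions test an objective function against the tangent vectors to the feasible set, so one needs these vectors in terms of the constraints. Consider the problem of minimizing a function over
$$\mathcal D=\{x\in A: F(x)\in B\},$$
where $F$ maps a Banach space $X$ into a Banach space $Y$, and $A\subset X$, $B\subset Y$ are closed. For a smooth equation with surjective derivative, Liusternik [9] identified the tangent cone with the kernel of the derivative. For strictly differentiable $F$ and a metrically regular system, the cone was computed by Borwein [3] when $A$, $B$ are Clarke regular; see also Cominetti [5] for convex sets.

Sekiguchi and Takahashi [12, Theorem 5] allowed $F$ to be locally Lipschitz. They gave an upper inclusion for the tangent cone to $\mathcal D$ and, under metric regularity, a lower one. For geometrically derivable $A$, $B$ and proto-differentiable $F$, they deduced an exact formula and the geometrical derivability of $\mathcal D$. Their proof matches sequences in $A$, $B$, $\mathcal D$ and the graph of $F$ along common step sizes. This is done separately for each inclusion, and derivability is left to a repetition of the argument.

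We know of no other proof in this generality, but several cases have since been treated under metric subregularity. Durea and Strugariu [6, Theorem 3.1] consider continuously differentiable $F$, and Bivas, Krastanov and Ribarska [2, Proposition 4.1] consider intersections; both argue with sequences. For finite dimensional spaces, $A=X$ and semidifferentiable $F$, see Liu, Sun and Pan [8, Lemma 2.6] and Mohammadi [10, Corollary 2.7].

In this paper, we replace the sequences by two inequalities between the distances to $A$, $B$, $\mathcal D$ and the graph of $F$. Each assertion of the theorem follows at once on restricting them to a ray. No approximating sequence is constructed and no difference quotient of $F$ is estimated. The only tool is the elementary Lemma 1 below.

The ingredients are known. Lemma 1 is the estimate behind Clarke's exact penalization [4, Proposition 2.4.3]. Tangent cones are described by distance functions in [1, Chapter 4], and distances to graphs are familiar in regularity theory [7]. The closest argument we know is in [10, Corollary 2.7], where an error bound is restricted to a ray after expanding a semidifferentiable $F$ to first order. Our contribution is to keep the distance to the graph as a term of the inequalities. This makes an expansion unnecessary and lets the same two inequalities give the whole theorem.

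One correction is needed. The proof in [12] picks an element of the derivative $DF(\bar x)(w)$, and this set may be empty when $Y$ is infinite dimensional. We show in Section 4 that the lower inclusion, the exact formula and the derivability of $\mathcal D$ can then fail. We therefore prove them for the directions $w$ with $DF(\bar x)(w)\ne\emptyset$. This gives the statement exactly as printed when $Y$ is finite dimensional or $F$ is directionally differentiable.

**2 Preliminaries** From now on $X$, $Y$, $Z$ are real normed spaces, and products carry the sum norm. Neither completeness of spaces nor closedness of sets is needed. For a nonempty set $C\subset Z$ we write $d_C(z)=d(z,C)=\inf_{c\in C}\|z-c\|$. This function is Lipschitz with constant 1.

Let $\bar z\in C$. As in [11], [12], the *tangent cone* $T_C(\bar z)$ and the *derivable cone* $\widetilde T_C(\bar z)$ consist of the limits of points $z_n\in t_n^{-1}(C-\bar z)$ that can be attained along some sequence $t_n\searrow0$ and along every such sequence, respectively. Since the distance from $z$ to $t^{-1}(C-\bar z)$ is $t^{-1}d_C(\bar z+tz)$, this means
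$$z\in T_C(\bar z)\Leftrightarrow\liminf_{t\searrow0}\frac{d_C(\bar z+tz)}{t}=0,\qquad z\in\widetilde T_C(\bar z)\Leftrightarrow\lim_{t\searrow0}\frac{d_C(\bar z+tz)}{t}=0.\tag{1}$$
The set $C$ is *geometrically derivable* at $\bar z$ if the two cones agree.

For $F\colon X\to Y$ and $\bar x\in X$, put $\bar y=F(\bar x)$ and $G=\operatorname{gph}F$. The *derivative* and the *proto-derivative* of $F$ at $\bar x$ are
$$DF(\bar x)(w)=\{v:(w,v)\in T_G(\bar x,\bar y)\},\qquad \widetilde DF(\bar x)(w)=\{v:(w,v)\in\widetilde T_G(\bar x,\bar y)\}.$$
If they agree for all $w$, then $F$ is *proto-differentiable* at $\bar x$. We write
$$W=\{w\in X: DF(\bar x)(w)\neq\emptyset\}.$$

**Lemma 1.** *Let $\bar z\in C\subset Z$. Suppose a real function $\varphi$ is Lipschitz with constant $L$ near $\bar z$ and $\varphi(c)\le0$ for all $c\in C$ near $\bar z$. Then $\varphi\le L\,d_C$ near $\bar z$.*

*Proof.* In the infimum defining $d_C(z)$ we need only the points $c\in C$ with $\|z-c\|\le\|z-\bar z\|$. They lie within $2\|z-\bar z\|$ of $\bar z$. So for $z$ near $\bar z$, all of them satisfy $\varphi(z)\le\varphi(c)+L\|z-c\|\le L\|z-c\|$. □

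**3 Tangent vectors to feasible sets** Let $A\subset X$, $B\subset Y$ and $\bar x\in\mathcal D=A\cap F^{-1}(B)$. Define $S(x)=F(x)-B$ for $x\in A$ and $S(x)=\emptyset$ otherwise, so that $\mathcal D=S^{-1}(0)$.

**Definition.** The mapping $S$ is *metrically regular* at $\bar x$ for 0 if there is $k>0$ such that $d(x,S^{-1}(u))\le k\,d(u,S(x))$ for all $(x,u)$ near $(\bar x,0)$. It is *metrically subregular* there if this is required only for $u=0$, that is, if
$$d_{\mathcal D}(x)\le k\,d_B(F(x))\quad\text{for all }x\in A\text{ near }\bar x.\tag{2}$$

For Banach spaces, closed $A$, $B$ and $F$ Lipschitz near $\bar x$, Theorem 5 of [12] makes the following assertions. We recall them for comparison only.

(a) $T_{\mathcal D}(\bar x)\subset\{w\in T_A(\bar x):\widetilde DF(\bar x)(w)\subset T_B(\bar y)\}$.

(b) If $S$ is metrically regular at $\bar x$ for 0, then $T_{\mathcal D}(\bar x)\supset\{w\in\widetilde T_A(\bar x):DF(\bar x)(w)\subset\widetilde T_B(\bar y)\}$.

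(c) If, in addition, $A$, $B$ are geometrically derivable at $\bar x$, $\bar y$ and $F$ is proto-differentiable at $\bar x$, then $\mathcal D$ is geometrically derivable at $\bar x$ and $T_{\mathcal D}(\bar x)=\{w\in T_A(\bar x):DF(\bar x)(w)\subset T_B(\bar y)\}$.

Our main result contains (a) in full, and (b), (c) for all directions in $W$.

**Theorem 2.** *Suppose $F$ is Lipschitz near $\bar x\in\mathcal D$.*

(i) *We have*
$$T_{\mathcal D}(\bar x)\subset\{w\in T_A(\bar x):\widetilde DF(\bar x)(w)\subset T_B(\bar y)\}.$$

(ii) *If* (2) *holds, then*
$$T_{\mathcal D}(\bar x)\supset\{w\in\widetilde T_A(\bar x):DF(\bar x)(w)\cap\widetilde T_B(\bar y)\ne\emptyset\}.$$

(iii) *If* (2) *holds, $A$, $B$ are geometrically derivable at $\bar x$, $\bar y$ respectively, and $F$ is proto-differentiable at $\bar x$, then*
$$\widetilde T_{\mathcal D}(\bar x)\cap W=T_{\mathcal D}(\bar x)\cap W=\{w\in T_A(\bar x)\cap W:DF(\bar x)(w)\subset T_B(\bar y)\}.$$

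*Proof.* The function $\|y-F(x)\|$ vanishes on $G$, and $d_B\circ F$ vanishes on $\mathcal D$. Under (2), $d_{\mathcal D}-k\,d_B\circ F$ is nonpositive on $A$ near $\bar x$. All three are Lipschitz near the reference point, say with constant $L$. By Lemma 1, for $(x,y)$ near $(\bar x,\bar y)$,
$$\|y-F(x)\|\le L\,d_G(x,y),\qquad d_B(F(x))\le L\,d_{\mathcal D}(x),\qquad d_{\mathcal D}(x)\le L\,d_A(x)+k\,d_B(F(x)),\tag{3}$$
the last under (2). By the first of these, $d_B(F(x))$ and $d_B(y)$ differ by at most $L\,d_G(x,y)$.

Given $(w,v)\in X\times Y$, put $(x,y)=(\bar x+tw,\bar y+tv)$ and
$$\alpha=\frac{d_A(x)}t,\qquad\beta=\frac{d_B(y)}t,\qquad\gamma=\frac{d_G(x,y)}t,\qquad\delta=\frac{d_{\mathcal D}(x)}t.$$
For small $t>0$, the second and third estimates in (3) give respectively
$$\beta\le L\gamma+L\delta,\tag{4}$$
$$\delta\le L\alpha+k\beta+kL\gamma.\tag{5}$$
It remains to let $t\searrow0$ and use (1).

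(i) Let $w\in T_{\mathcal D}(\bar x)$. Then $w\in T_A(\bar x)$ because $\mathcal D\subset A$. For $v\in\widetilde DF(\bar x)(w)$ we have $\gamma\to0$ and $\liminf\delta=0$. So $\liminf\beta=0$ by (4), that is, $v\in T_B(\bar y)$.

(ii) For $w\in\widetilde T_A(\bar x)$ and $v\in DF(\bar x)(w)\cap\widetilde T_B(\bar y)$ we have $\alpha,\beta\to0$ and $\liminf\gamma=0$. So $\liminf\delta=0$ by (5), that is, $w\in T_{\mathcal D}(\bar x)$.

(iii) The first set lies in the second, and the second lies in the third by (i). For $w$ in the third, take $v\in DF(\bar x)(w)$. The hypotheses give $\alpha,\beta,\gamma\to0$. So $\delta\to0$ by (5), that is, $w\in\widetilde T_{\mathcal D}(\bar x)$. □

**Corollary 3.** *Suppose $F$ is Lipschitz near $\bar x\in\mathcal D$. If $T_A(\bar x)\subset W$, then* (a), (b), (c) *hold as stated, even with metric subregularity in place of metric regularity. This is the case whenever $Y$ is finite dimensional or $F$ is directionally differentiable at $\bar x$.*

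*Proof.* All sets in (b) and (c) lie in $T_A(\bar x)$, so the first claim follows from Theorem 2. By definition, $DF(\bar x)(w)$ contains every cluster point of $t^{-1}(F(\bar x+tw)-\bar y)$ as $t\searrow0$. This quotient is bounded, so it has a cluster point in both cases mentioned. Thus $W=X$. □

**Remark.** To get $\liminf\delta=0$ from (5), it is enough that any two of $\alpha,\beta,\gamma$ tend to 0 and the third has lower limit 0. Hence the second equality in (iii) remains true if only one of $A$, $B$ is geometrically derivable. For continuously differentiable $F$, this is contained in [6, Theorem 3.1].

**4 Directions with empty derivatives** The estimates (3) also describe tangent vectors outside $W$.

**Proposition 4.** *Suppose $F$ is Lipschitz near $\bar x\in\mathcal D$ and* (2) *holds. For $w\in X$, put*
$$\rho_w(t)=\frac{d_A(\bar x+tw)+d_B(F(\bar x+tw))}{t}.$$
*Then $w\in T_{\mathcal D}(\bar x)$ if and only if $\liminf_{t\searrow0}\rho_w(t)=0$, and $w\in\widetilde T_{\mathcal D}(\bar x)$ if and only if $\lim_{t\searrow0}\rho_w(t)=0$.*

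*Proof.* By (3) and $d_A\le d_{\mathcal D}$, each of $d_{\mathcal D}$ and $d_A+d_B\circ F$ is at most a constant multiple of the other near $\bar x$. Apply (1). □

We finish by showing that the restriction to $W$ cannot be dropped. Together with Corollary 3, the next result says that (b) and (c) hold for all systems with a given Banach range space $Y$ exactly when $Y$ is finite dimensional.

**Proposition 5.** *Let $Y$ be an infinite dimensional Banach space, $A=X=\mathbb R\times Y$ and $\bar x=0$. There are a Lipschitz mapping $F\colon X\to Y$ and closed sets $B_1,B_2\subset Y$, each satisfying all hypotheses of* (c), *with the following properties. For $B=B_1$, the inclusion in* (b) *and the equality in* (c) *fail. For $B=B_2$, the set $\mathcal D$ is not geometrically derivable at $\bar x$.*

*Proof.* We first construct a curve. Choose unit vectors $e_1,e_2,\dots$ with $d(e_n,E_{n-1})=1$, where $E_0=\{0\}$ and $E_n=\operatorname{span}\{e_1,\dots,e_n\}$. To get $e_n$, take a vector outside $E_{n-1}$, subtract a nearest point of $E_{n-1}$ and normalize.

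Let $g\colon\mathbb R\to Y$ be the even function with $g(0)=0$ and $g(2^{-n})=2^{-n}e_n$ for $n\ge1$, which is affine on each $[2^{-n-1},2^{-n}]$ and constant on $[1/2,\infty)$. Its slopes on these intervals are $2e_n-e_{n+1}$ and 0, so it is Lipschitz. For $s\in[2^{-n-1},2^{-n}]$ we have $g(s)/s=\lambda e_n+(1-\lambda)e_{n+1}$ with some $\lambda\in[0,1]$. Therefore
$$d(g(s)/s,E_{n-1})\ge\max\{1-\lambda,\,2\lambda-1\}\ge1/3.\tag{6}$$
Here the first bound is the distance to $E_n$, and the second comes from the triangle inequality. Each value of $g(s)/s$ lies in some $E_m$, so by (6) it is at distance at least $1/3$ from all values with sufficiently small $s$. Hence $g(s)/s$ has no cluster point as $s\searrow0$.

Now put
$$F(s,y)=y+g(s),\qquad B_1=\{0\},\qquad B_2=\{0\}\cup\{2^{-m}e_m:m=2,4,6,\dots\}.$$
We check the hypotheses of (c).

Let $B$ be either set. For $x=(s,y)$, $u\in Y$ and $b\in B$, the point $(s,u+b-g(s))$ belongs to $S^{-1}(u)$ and is at distance $\|F(x)-b-u\|$ from $x$. So $S$ is metrically regular with $k=1$.

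Both sets are closed and have tangent cone $\{0\}$ at 0, since a nonzero tangent vector to $B_2$ would yield a convergent subsequence of $(e_m)$. So they are geometrically derivable at 0, as is $A$.

By the first estimate in (3), every element of $DF(0)(\sigma,u)$ is a cluster point of $u+g(t\sigma)/t$ as $t\searrow0$. Thus $DF(0)(\sigma,u)=\emptyset$ for $\sigma\ne0$, while $DF(0)(0,u)=\widetilde DF(0)(0,u)=\{u\}$. So $F$ is proto-differentiable at 0.

Finally take $w=(1,0)$, for which $\rho_w(t)=d_B(g(t))/t$. Since $DF(0)(w)=\emptyset$, this vector belongs to the right-hand sides in (b) and (c).

For $B=B_1$, (6) gives $\rho_w(t)\ge1/3$ for $0<t\le1/2$. So $w\notin T_{\mathcal D}(0)$ by Proposition 4.

For $B=B_2$, we have $\rho_w(2^{-n})=0$ for even $n$. For odd $n$, the norm of every point of $B_2$ differs from $\|g(2^{-n})\|=2^{-n}$ by at least $2^{-n-1}$, so $\rho_w(2^{-n})\ge1/2$. By Proposition 4, $w\in T_{\mathcal D}(0)\setminus\widetilde T_{\mathcal D}(0)$. □
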